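# What Neural Actor-Critic Learns: An Exact Characterization of the Representation and the Role of the Actor

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for neural actor-critic (AC) do not identify the features that it learns. We identify them for a two-layer temporal-difference critic trained simultaneously with a proximal policy optimization actor. To every Markov decision process with a compact state space in $\mathbb R^d$ and finitely many actions we attach a subspace, its *AC closure*. Started from zero, the critic's input weights never leave this subspace. After finitely many random resets of the output weights and biases, they span it almost surely. This holds for every reward, transition kernel, network scale and timescale ratio.

When the closure is a bisimulation, a restart that retains the learned span finds a near-optimal policy from $O(d)$ samples, despite high-dimensional exogenous noise. Conversely, in this regime AC cannot beat the policies defined on the closure. Finally, we show that the actor is itself a source of features. For every $p$ there is a problem that AC solves with $O(d)$ samples, but that requires $d^{\Omega(p)}$ statistical queries to the transitions of the initial and optimal policies.

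## 1 Introduction

An actor-critic method couples two learning processes. The critic estimates the value of the current policy by temporal-difference (TD) learning. The actor improves the policy using this estimate, and thereby changes the critic's data. With a neural critic, the hope is that this interaction discovers which parts of a high-dimensional state matter.

Zhang, Chen, Yang, Jordan and Wang (2021) described the interaction as a Wasserstein semigradient flow coupled to replicator dynamics. They asked whether it finds the optimal policy beyond the kernel regime, and how its features evolve. For a network of scale $\alpha$, they obtain limiting suboptimality $O(\alpha^{-1/2})$, using restarts that keep the neurons within distance $O(1/\alpha)$ of their initial distribution. They also assume that this initial distribution can already represent the reward and the transition kernel. The guarantee is therefore accurate only when the features barely move. We study the questions that remain:

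> *Exactly which directions of the state space does neural AC discover? When do they suffice for optimal control? Does the actor contribute any that the critic could not find alone?*

Call a subspace $E$ *stable* if, under every policy that looks only at $E$, the component of the state orthogonal to $E$ is uncorrelated with every TD signal computable from $E$ and the reward. There is a smallest stable subspace $E_*$, the AC closure. We prove the following.

1. **Representation (Theorem 4.2).** In continuous time, the critic's input weights eventually span exactly $E_*$. It is enough to perturb the output weights and biases at random times, by arbitrarily little. The input weights then move by TD learning alone. No distributional or genericity assumption is made on the problem.
2. **Optimality (Theorems 4.4 and 4.5).** If $E_*$ is a bisimulation, restarting from the Gaussian on the learned span gives global optimality, with sample complexity linear in the ambient dimension. The condition is automatic for linearly independent latent states and for linear dynamics with monotone rewards. For problems without redundant latent directions, we obtain a necessary and sufficient condition.
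3. **The actor (Theorem 4.6).** Some directions of $E_*$ appear only because the policy moves. This separates AC from all statistical query methods that learn from a replay of exploratory and expert transitions, including methods that bootstrap or fit a model.

The main idea is to treat the random restarts as controls. The weights depend analytically on these controls, so a single favorable sequence of restarts proves an almost-sure statement. We construct such a sequence assuming that a restart may mix the neurons linearly. We then show that TD learning can perform any such mixing by itself. That step rests on the monotonicity inequality normally used to prove that TD is stable.

**Related Work.** Mean-field TD was studied by Zhang et al. (2020) and by Agazzi and Lu (2022), whose convergence results require a large scale. Yamamoto et al. (2024) and Settai et al. (2026) analyze entropy-regularized Langevin variants under log-Sobolev inequalities. These works do not identify the learned directions. Lyle et al. (2021) describe TD representations spectrally for a fixed policy and freely parameterized features. Dabney et al. (2021) argue that the whole path of policies matters for representation learning. Closest in aim, Li et al. (2026) prove feature acquisition by ReLU critics, with polynomial dependence on $d$, on a constructed family of quadratic models under a fixed exploration policy. Our characterization covers arbitrary models and a moving actor.

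In supervised learning, Abbe et al. (2022) show that the merged-staircase property is necessary, and generically sufficient, for learning sparse Boolean functions from $O(d)$ samples. Dandi et al. (2024), Bietti et al. (2023) and Chen and Ge (2024) give subspace versions for Gaussian data. The idea of a subspace that grows through first-order correlations comes from this literature, as does the sampling regime of Theorem 4.5. Fitting random features on a learned subspace appears in Damian et al. (2022). Partial resets were advocated by Nikishin et al. (2022), and our noise model is a linear version of that of Efroni et al. (2022). The control argument draws on Jurdjevic and Kupka (1981) and on the theory of random switching (Bakhtin and Hurth, 2012).

**Notation.** For a subspace $E$, let $\Pi_E$ be the orthogonal projection onto it, and write $s_E=\Pi_Es$ and $s_\perp=s-s_E$. Euclidean norms are $|\cdot|$, and $\|b\|_M^2=M^{-1}\sum_{i\le M}|b_i|^2$. Spaces of continuous functions carry the supremum norm.

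## 2 Background

### 2.1 Policy Optimization

Consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,\gamma,P,r,\mathcal D_0)$. The state space $\mathcal S\subset\mathbb R^d$ is compact, $2\le|\mathcal A|<\infty$, $\gamma\in(0,1)$, and $r$ is measurable with values in $[0,1]$. Put $H=(1-\gamma)^{-1}$. Let $J(\pi)$ be the expected discounted reward from $\mathcal D_0$, let $Q^\pi$ be the action value function, and let $\pi^*$ be an optimal policy, with value $J^*$. For $L\in C(\mathcal S\times\mathcal A)$, define $\pi_L(a\mid s)\propto e^{L(s,a)}$. Thus $\pi_0$ is uniform.

Let $P^\pi$ be the transition kernel on state-action pairs. Fix a base distribution $\mu$ on $\mathcal S$ and put $\tilde\mu=\mu\otimes\mathrm{Unif}(\mathcal A)$. Following Zhang et al. (2021), the critic is trained on a visitation measure,
$$\Phi^\pi=(1-\gamma)\sum_{m\ge0}\gamma^m\,\tilde\mu\,(P^\pi)^m .$$
We write $\mathbb E^\pi$ for expectation over $(s,a)\sim\Phi^\pi$ and $s'\sim P(\cdot\mid s,a)$. One such sample costs $H$ transitions on average. In $L^2(\Phi^\pi)$ we have the standard inequalities
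$$\langle f,(I-\gamma P^\pi)f\rangle_\pi\ge\frac{\|f\|_\pi^2}{2H},\qquad \|(I-\gamma P^\pi)f\|_\pi\le2\|f\|_\pi, \tag{2.1}$$
recalled in §A. The concentrability coefficient is $\kappa=\|\mathrm d\nu^*/\mathrm d\mu\|_\infty$, where $\nu^*$ is the normalized discounted state visitation measure of $\pi^*$ from $\mathcal D_0$.

### 2.2 Exogenous Noise

Fix a *latent* MDP with states $z\in\mathbb R^k$. An *embedding* of it has states
$$s=Uz+\xi\in\mathbb R^d,\qquad U^\top U=I_k .$$
Rewards and latent transitions depend only on $(z,a)$. The noise $\xi$ is an autonomous Markov chain on a compact subset of $\mathrm{range}(U)^\perp$, driven by independent randomness. Under both $\mu$ and $\mathcal D_0$, it starts independently of $z$ from a stationary law $\nu$ with mean zero and covariance at most $I$. We assume nothing about its mixing time. The learner knows neither $U$ nor the noise chain.

## 3 Algorithm

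**Two-timescale actor-critic.** The critic is
$$Q_\theta=\frac1M\sum_{i=1}^Mb_i\,\phi(\cdot;\omega_i),\qquad \phi(s,a;\omega)=\tanh\big(\langle w,s\rangle+v(a)\big),$$
where $\omega=(w,v)\in\mathbb R^d\times\mathbb R^{\mathcal A}$ and $\theta=(b_i,\omega_i)_{i\le M}$. Let $W$ be the $M\times d$ matrix whose rows are the input weights $w_i$. We abbreviate $\phi_i=\phi(\cdot;\omega_i)$ and $\phi_i'=1-\phi_i^2$. The TD error is
$$\delta=r(s,a)+\gamma\sum_{a'}\pi_L(a'\mid s')Q_\theta(s',a')-Q_\theta(s,a).$$
Each step draws one sample under the current policy and updates
$$b_i\leftarrow b_i+\beta\eta\,\delta\phi_i,\qquad \omega_i\leftarrow\omega_i+\beta\eta\alpha^{-2}b_i\,\delta\,\nabla_\omega\phi_i,\qquad L\leftarrow L+\beta Q_\theta. \tag{3.1}$$
The last update is the closed form of KL-proximal policy optimization. Here $\beta$ is the stepsize, $\eta$ the relative TD timescale and $\alpha$ the scale. Substituting $b_i=\alpha c_i$ recovers the scaling of Zhang et al. (2021).

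**Continuous-time limit.** As $\beta\to0$, (3.1) becomes
$$\dot b_i=\eta\,\mathbb E^{\pi_L}[\delta\phi_i],\qquad \dot\omega_i=\eta\alpha^{-2}b_i\,\mathbb E^{\pi_L}[\delta\nabla_\omega\phi_i],\qquad \dot L=Q_\theta. \tag{3.2}$$
The empirical law of the neurons follows the Wasserstein semigradient flow, and $\pi_L$ follows the replicator dynamics. We keep the width finite and start from $W=0$ and $L=0$. Zero input weights idealize the usual initialization $\mathcal N(0,I/d)$, whose overlap with any fixed direction is $O(d^{-1/2})$.

**Restarting mechanism.** Time is divided into epochs. An epoch draws a *control* $(\tau,b,v,G)$, with $G\in\mathbb R^{M\times M}$. It installs the output weights $b$ and biases $v$, replaces $W$ by $GW$, keeps the actor, and runs (3.2) for time $\tau$. We consider two classes of rules.

- *Head resets:* $G=I$, and $(\tau,b,v)$ has a Lebesgue density given the past. This includes resampling $(b,v)$ at Poisson times, or merely adding small Gaussian noise to it.
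- *Mixing restarts:* $(\tau,b,v,G)$ has a Lebesgue density given the past.

The *Gaussian restart* with period $h$ draws, independently,
$$\tau\sim\mathrm{Unif}[h/2,h],\quad b_i\sim\mathcal N(0,1),\quad v_i\sim\mathcal N(0,I),\quad w_i\sim\mathcal N(0,\Pi_{\mathrm{row}(W)}). \tag{3.3}$$
It is a mixing restart. Indeed, take an invertible $G_0$ with $(G_0W)^\top G_0W=\Pi_{\mathrm{row}(W)}$, and let $G$ be a standard Gaussian matrix times $G_0$.

## 4 Main Result

We characterize the representation in §4.1, prove optimality in §4.2 and §4.3, and isolate the actor's contribution in §4.4.

### 4.1 The Representation Learned by AC

For a subspace $E$, let $C_E$ be the space of continuous functions of $(s_E,a)$. An *$E$-policy* is a policy $\pi_L$ with $L\in C_E$. An *$E$-test* is a pair $(\psi,\chi)$ of continuous functions, which we identify with
$$f=r(s,a)\,\psi(s_E,a)+\chi(s_E,a,s'_E).$$

**Definition 4.1 (AC Closure).** A subspace $E$ is *stable* if $\mathbb E^\pi[f\,s]\in E$ for every $E$-policy $\pi$ and every $E$-test $f$. Equivalently, every $E$-policy satisfies
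$$\mathbb E^\pi[\,r\,s_\perp\mid s_E,a\,]=0,\qquad \mathbb E^\pi[\,s_\perp\mid s_E,a,s'_E\,]=0 .$$
The whole space is stable, and so is any intersection of stable subspaces. The *AC closure* $E_*$ is the smallest stable subspace. We put $k_*=\dim E_*$.

One computes $E_*$ by starting from $\{0\}$ and repeatedly adjoining the vectors $\mathbb E^\pi[f\,s]$. A direction can enter by predicting the reward, by predicting the next value of known features, or by correlating with known features or the action under some policy built from them.

The *leak* of $E$ at $L\in C_E$ is the linear map $\ell_E(L):f\mapsto\mathbb E^{\pi_L}[f\,s_\perp]$. It is analytic in $L$. If $E$ is not stable, let $q(E)$ be the order to which $\ell_E$ vanishes at $L=0$. Thus $q(E)=0$ means that the uniform policy already reveals a new direction. Set
$$N_*=k_*\Big(1+\max_{E\subsetneq E_*}q(E)\Big),$$
with $N_*=0$ if $k_*=0$. Lemma A.2 shows that $N_*$ is finite.

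**Theorem 4.2 (Exact Representation).** *Consider any MDP as in §2.1, any $\alpha,\eta>0$, and any width $M\ge k_*+2$. The flow (3.2) has the following properties.*

1. *For every sequence of controls, $\mathrm{row}(W)\subseteq E_*$ and $L\in C_{E_*}$ at all times.*
2. *Under mixing restarts, $\mathrm{row}(W)=E_*$ almost surely at the end of every epoch $n\ge N_*$.*
3. *Under head resets, the same holds for every $n\ge N$. Here $N<\infty$ is deterministic and depends only on the MDP, $M$, $\alpha$ and $\eta$.*

*Proof.* See §B.1. ∎

In an embedding, $\xi$ is centered and independent of $(z,a,z')$ whenever the policy depends only on $z$. Hence $\mathrm{range}(U)$ is stable, $E_*$ is the image of the latent closure, and (3.2) coincides with the flow of the latent MDP. The weights contain no noise direction, and $N$ and $N_*$ do not depend on $d$.

### 4.2 Global Optimality and Convergence

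Call $E$ *sufficient* if $r(s,a)$ and the law of $s'_E$ given $(s,a)$ are continuous functions of $(s_E,a)$, the latter in total variation. This is the usual bisimulation condition, with continuity added.

**Proposition 4.3 (Sufficiency of the Closure).** *The closure $E_*$ is sufficient in each of the following cases, and hence in all their embeddings.*

1. *The states are linearly independent vectors and $\mu$ has full support.*
2. *The dynamics are $s'=A_as+\zeta$, where the independent noise $\zeta$ has a density depending only on $a$. The reward is $g_a(\langle u_a,s\rangle)$, with $g_a:\mathbb R\to\mathbb R$ continuous and strictly monotone. The support of $\mu$ spans $\mathbb R^d$.*

*Proof.* See §B.2. ∎

Let $\rho_*=\mathcal N(0,\Pi_{E_*})\otimes\mathcal N(0,I_{\mathcal A})$ and $\varrho^2=1+\max_s|s_{E_*}|^2$. Define
$$\mathcal F_R=\Big\{\int u(\omega)\phi(\cdot;\omega)\,\rho_*(\mathrm d\omega):\int u^2(1+|\omega|^2)\,\mathrm d\rho_*\le R^2\Big\},\qquad \epsilon_R=\sup_{L\in C_{E_*}}\ \inf_{f\in\mathcal F_R}\|Q^{\pi_L}-f\|_\infty .$$
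Approximation is measured against the learned distribution $\rho_*$, which the algorithm does not know in advance.

**Theorem 4.4 (Global Optimality and Rate).** *Run (3.2) with Gaussian restarts, $M\ge k_*+2$ and $\Lambda:=\eta h\ge1$. For all $T\ge h$ and $R\ge1$,*
$$\frac1T\,\mathbb E\int_0^T\big(J^*-J(\pi_{L_t})\big)\mathrm dt\le\frac{H\log|\mathcal A|+6H^2N_*h\sqrt\Lambda}{T}+CH^{5/2}\sqrt{\kappa|\mathcal A|}\;\mathcal E,$$
*where $C$ is an absolute constant and*
$$\mathcal E=\epsilon_R+\frac R{\sqrt\Lambda}+\frac{\varrho R}{\sqrt M}+\frac{\varrho^2RH\Lambda^2}{\alpha^2}+H^{5/2}h\sqrt\Lambda .$$
*If $E_*$ is sufficient, then $\epsilon_R\to0$ as $R\to\infty$.*

*Proof.* See §B.3. ∎

For fixed $R$, the choice $h=\varepsilon^2$, $\eta=\varepsilon^{-4}$, $\alpha=\varepsilon^{-5/2}$ and $M\ge\varepsilon^{-2}$ gives the bound $O(T^{-1}+\varepsilon+\epsilon_R)$. In an embedding, all constants are those of the latent MDP.

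### 4.3 Sample Complexity

We return to the sampled algorithm (3.1). Take $\beta=\iota/d$ and run $K=\lceil Td/\iota\rceil$ steps, producing policies $\hat\pi_j$. Restart times are rounded up to multiples of $\beta$. Since sampling noise makes the exact rank uninformative, we replace the last draw in (3.3) by
$$w_i=\mathrm{clip}_\lambda(W^\top W)\,g_i,\qquad g_i\sim\mathcal N(0,I_d),\qquad \mathrm{clip}_\lambda(x)=\min\{x/\lambda,1\}, \tag{4.1}$$
where $\mathrm{clip}_\lambda$ acts on the eigenvalues.

**Theorem 4.5 (Learning from $O(d)$ Samples).** *Fix a latent MDP with closure $E_*$.*

1. *Suppose that $E_*$ is sufficient and $\kappa<\infty$. For every $\varepsilon>0$ there are $M,\alpha,\eta,h,\lambda,\iota,T$, depending only on $\varepsilon$ and the latent MDP, such that in every embedding*
$$\frac1K\sum_{j<K}\mathbb E\big[J^*-J(\hat\pi_j)\big]\le\varepsilon .$$
2. *For any fixed values of these parameters, and any sequence of embeddings whose noise is independent over time,*
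$$\limsup_{d\to\infty}\ \mathbb E\max_{j\le K}J(\hat\pi_j)\le\sup_{L\in C_{E_*}}J(\pi_L).$$
*This remains true if, at initialization or at any prescribed restarts, the input weights are kept or are drawn from $\mathcal N(0,I/d)$ in place of (4.1).*

*Proof.* See §B.4. ∎

Suppose in particular that $\mathbb R^k$ is sufficient, that $\kappa<\infty$, and that no proper subspace of $\mathbb R^k$ carries policies with value arbitrarily close to $J^*$. Then the guarantee in part 1 holds **if and only if** $E_*=\mathbb R^k$.

### 4.4 The Actor as a Source of Features

Fix $p\ge2$. Let $d=2n$, $s=(x,y)\in\{\pm1\}^n\times\{\pm1\}^n$ and $\mathcal A=\{\pm1\}$, with $\mu$ and $\mathcal D_0$ uniform. For an unknown $p$-element set $I\subseteq[n]$, write $x^I=\prod_{i\in I}x_i$ and define $u_I$ by
$$\langle u_I,s\rangle=\frac{\sum_{i\in I}x_i+(p+1)\sum_{i\in I}y_i}{p(p+2)}\in[-1,1].$$
The reward and the transition kernel are
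$$r(s,a)=\frac{1+a\,y^I}2,\qquad P(s'\mid s,a)=2^{-d}\Big(1+\tfrac12\,a\,(x')^I+\tfrac12\,x^I\langle u_I,s'\rangle\Big). \tag{4.2}$$
An action is first stored in a hidden parity. One step later, it shifts the mean of the state.

A *replay learner* adaptively queries expectations of functions $g(s,a,r,s')\in[-1,1]$ under $\mathbb E^{\pi_0}$ or $\mathbb E^{\pi^*}$. It receives answers with error at most $\varsigma$ and outputs a stationary policy. Both distributions cover every state-action pair. Each transition also reveals $Q^{\pi_0}(s,a)$, $Q^{\pi^*}(s,a)$ and the optimal action, since all three are functions of $(a,r)$.

**Theorem 4.6 (Separation from Replay).** *Consider the family (4.2).*

1. *For every $\varepsilon>0$, the sampled algorithm has average suboptimality at most $\varepsilon$ after $C(p,\gamma,\varepsilon)\,d$ samples.*
2. *Suppose that, for every $I$ and all admissible answers, a replay learner outputs an $H/4$-optimal policy with probability at least $1/2$. Then its query budget is at least $\varsigma^2\big(\tfrac1{32}\binom np-n\big)$.*

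*Proof.* See §B.5. ∎

At the accuracy $\varsigma\asymp d^{-1/2}$ afforded by $O(d)$ samples, the lower bound is $\Omega(d^{p-1})$. The flow (3.2) also uses only expectations over single transitions. Its advantage is that it takes them under the actor's intermediate policies.

## A Supplement to the Background

The proof of (2.1) follows Tsitsiklis and Van Roy (1997) and Zhang et al. (2021). Since $\Phi^\pi=(1-\gamma)\tilde\mu+\gamma\Phi^\pi P^\pi$, Jensen's inequality gives $\|\gamma P^\pi f\|_\pi\le\sqrt\gamma\,\|f\|_\pi$. It remains to note that $1-\sqrt\gamma\ge1/(2H)$.

We also use
$$\|\pi_L(\cdot\mid s)-\pi_{L'}(\cdot\mid s)\|_1\le\max_a|L-L'|(s,a),\qquad \|Q^{\pi_L}-Q^{\pi_{L'}}\|_\infty\le H^2\|L-L'\|_\infty. \tag{A.1}$$
The first bound follows by differentiating the softmax. The second follows from $Q^\pi-Q^{\pi'}=\gamma(I-\gamma P^{\pi'})^{-1}(P^\pi-P^{\pi'})Q^\pi$.

**Lemma A.1 (Analyticity).** *The map $L\mapsto\Phi^{\pi_L}$ is analytic in total variation. The flow (3.2) exists for all real times, and it is analytic in time and in the initial point $(\theta,L)$.*

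*Proof.* The softmax is analytic on $C(\mathcal S\times\mathcal A)$. As an operator on finite signed measures, $P^\pi$ depends linearly and boundedly on $\pi$, and has norm one when $\pi$ is a policy. Hence $\Phi^{\pi_L}=(1-\gamma)\tilde\mu(I-\gamma P^{\pi_L})^{-1}$ is analytic. The map $\omega\mapsto\phi(\cdot;\omega)$ is analytic because $\mathcal S$ is bounded and $\tanh$ is holomorphic on a strip. So the vector field is analytic, and Lemma D.1 applies.

Since $|\dot b_i|\le\eta(1+2\max_l|b_l|)$, the output weights grow at most exponentially in either time direction. All other velocities are bounded in terms of them. Solutions therefore extend to all times. ∎

**Lemma A.2.** *The number $N_*$ is finite.*

*Proof.* A proper subspace $E$ of $E_*$ is not stable. Thus the analytic map $\ell_E$ is nonzero, and $q=q(E)<\infty$. Choose $L_1,\dots,L_q$ and a test $f$ with $D^q\ell_E(0)[L_1,\dots,L_q]f\ne0$. Extend the continuous functions defining them to the whole Euclidean space, and replace $\Pi_E$ by $\Pi_{E'}$. The resulting expression is continuous in $\Pi_{E'}$, so $q(E')\le q$ for $E'$ near $E$. Compactness of the Grassmannians of $E_*$ finishes the proof. ∎

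## B Proofs of Main Results

### B.1 Proof of Theorem 4.2

**Part 1.** If $\mathrm{row}(W)\subseteq E_*$ and $L\in C_{E_*}$, then $Q_\theta\in C_{E_*}$ and $\delta\phi_i'$ is an $E_*$-test. Hence
$$\dot w_i=\eta\alpha^{-2}b_i\,\mathbb E^{\pi_L}[\delta\phi_i'\,s]\in E_* .$$
The vector field is thus tangent to a closed linear subspace, which the flow preserves in both time directions by uniqueness. Restarts preserve it too.

**Parts 2 and 3.** Assume $k_*\ge1$, since otherwise there is nothing to prove. We allow arbitrary real controls, including zero and negative durations. Define two sets:

- $\mathcal R_n$ is the closure of the set of pairs $(GW,L)$, where $(W,L)$ is reachable from $(0,0)$ in $n$ epochs and $G$ is arbitrary.
- $\mathcal R$ is the closure of the set of pairs reachable in finitely many epochs, all with $G=I$.

Both lie in $E_*^M\times C_{E_*}$. By continuity, an epoch followed by any mixing $W\mapsto GW$ maps $\mathcal R_n$ into $\mathcal R_{n+1}$. Taking $\tau=0$ shows that $\mathcal R_n\subseteq\mathcal R_{n+1}$. The next two lemmas are proved in §C.

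**Lemma B.1 (One More Direction).** *If $(W,0)\in\mathcal R_n$ and $E=\mathrm{row}(W)\ne E_*$, then $\mathcal R_{n+q(E)+1}$ contains a pair $(W',0)$ with $\operatorname{rank}W'=\dim E+1$.*

**Lemma B.2 (TD Can Mix Neurons).** *If $(W,L)\in\mathcal R$, then $(GW,L)\in\mathcal R$ for every $G$.*

Applying Lemma B.1 $k_*$ times shows that $\mathcal R_{N_*}$ contains a pair of rank $k_*$. Having rank at least $k_*$ is an open condition, and mixing cannot increase rank. So for every $n\ge N_*$, some sequence of $n$ controls ends with $\operatorname{rank}W=k_*$.

By Lemma A.1, the sum of the squared $k_*\times k_*$ minors of the final $W$ is an analytic function of these controls. It is not identically zero, so its zero set is Lebesgue null. The controls of a mixing restart have a joint density, which proves part 2.

By Lemma B.2, $\mathcal R$ is invariant under all mixings and all epochs, so it contains $\mathcal R_{N_*}$. Hence some finite sequence of controls with $G=I$ ends with rank $k_*$. Let $N$ be its length. For $n\ge N$, pad it with epochs of duration zero and apply the same analytic argument to the variables $(\tau,b,v)$. This proves part 3. ∎

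### B.2 Proof of Proposition 4.3

We show that every stable $E$ is sufficient. Use the uniform policy and fix an action $a$.

**Case 1.** Let $\mathcal G$ be the space of functions on $\mathcal S$ that depend only on $s_E$. Define
$$(\mathcal Kg)(\tilde s)=\Big\langle\sum_s\Phi^{\pi_0}(s,a)\,g(s)\,s,\ \tilde s\Big\rangle .$$
This operator is a nonsingular Gram matrix times a positive diagonal matrix, so it is invertible. Stability gives $\mathcal Kg\in\mathcal G$ in three cases: $g\in\mathcal G$; $g=r(\cdot,a)$; and $g=(P\chi)(\cdot,a)$ with $\chi\in\mathcal G$. The first case implies $\mathcal K\mathcal G=\mathcal G$. The other two then imply that $r(\cdot,a)$ and $(P\chi)(\cdot,a)$ lie in $\mathcal G$.

**Case 2.** Let $\mathbf 1_a$ be the indicator that the action is $a$. Stability gives
$$\mathbb E^{\pi_0}\Big[\mathbf 1_a\big(g_a(\langle u_a,s\rangle)-g_a(\langle u_a,s_E\rangle)\big)\langle u_a,s_\perp\rangle\Big]=0 .$$
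By strict monotonicity, $\langle u_a,s_\perp\rangle=0$ for $\mu$-almost every $s$. Therefore $u_a\in E$.

For $u\in E$, use the test $\mathbf 1_a\big(\langle u,s'\rangle-\langle A_a^\top u,s_E\rangle-\mathbb E\langle u,\zeta\rangle\big)$. It gives $\mathbb E^{\pi_0}[\mathbf 1_a\langle A_a^\top u,s_\perp\rangle^2]=0$, so $A_a^\top u\in E$. Consequently $s'_E=\Pi_EA_as_E+\Pi_E\zeta$. Since $\Pi_E\zeta$ has a density on $E$, this law is continuous in total variation. ∎

### B.3 Proof of Theorem 4.4

Write $\pi_t=\pi_{L_t}$, $Q_t=Q_{\theta_t}$ and $e_t=Q_t-Q^{\pi_t}$. In the first two steps, time is measured from the start of an epoch.

**Output weights.** We use homogeneity in $b$, as in Brandfonbrener and Bruna (2020). By (2.1),
$$\frac12\frac{\mathrm d}{\mathrm dt}\|b\|_M^2=\eta\,\mathbb E^{\pi_t}[\delta Q_t]\le\eta\Big(\|Q_t\|_{\pi_t}-\frac{\|Q_t\|_{\pi_t}^2}{2H}\Big)\le\frac{\eta H}2 .$$
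Put $B^2=1+\|b(0)\|_M^2+H\Lambda$. Throughout the epoch, $\|Q_t\|_\infty\le\|b\|_M\le B$ and $|\delta|\le3B$. Moreover, $\mathbb EB^2\le3H\Lambda$ and $\mathbb EB^4\le11H^2\Lambda^2$. Since $\dot w_i\in E_*$, we may replace $s$ by $s_{E_*}$ in its formula. This gives
$$\|\omega(t)-\omega(0)\|_M\le3\varrho\Lambda B^2/\alpha^2,\qquad \|L_t-L_0\|_\infty\le hB. \tag{B.1}$$

**Policy evaluation error.** Consider an epoch $n>N_*$ and condition on its past. By Theorem 4.2, the $\omega_i(0)$ are independent draws from $\rho_*$. Let $\bar\pi$ be the policy at the start of the epoch. Choose $u$ representing some $f\in\mathcal F_R$ with $\|f-Q^{\bar\pi}\|_\infty\le\epsilon_R$, up to a slack that we send to zero. Define
$$u_i=u(\omega_i(0)),\qquad \tilde Q_t=\frac1M\sum_iu_i\,\phi(\cdot;\omega_i(t)),\qquad Z=\|\tilde Q_0-f\|_\infty .$$
Each neuron equals $\tanh\langle\omega,\bar s\rangle$, where $\bar s$ consists of $s_{E_*}$ and the indicator vector of $a$, so that $|\bar s|\le\varrho$. Apply Lemma D.4 with the contractions $x\mapsto u_i\tanh(x/u_i)$, read as zero if $u_i=0$. With independent signs $\sigma_i$, we get
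$$\mathbb EZ^2\le16\varrho^2\,\mathbb E\Big|\frac1M\sum_i\sigma_iu_i\omega_i(0)\Big|^2\le\frac{16\varrho^2R^2}M .$$
By (A.1) and (B.1), throughout the epoch
$$\|\tilde Q_t-Q^{\pi_t}\|_\infty\le\Delta:=\epsilon_R+Z+3\varrho^2\Lambda B^2\|u\|_M/\alpha^2+H^2hB .$$
The conditional mean of $\delta$ given $(s,a)$ is $-(I-\gamma P^{\pi_t})e_t$. So (2.1) yields
$$\frac1{2\eta}\frac{\mathrm d}{\mathrm dt}\|b-u\|_M^2=\mathbb E^{\pi_t}[\delta(Q_t-\tilde Q_t)]\le-\frac{\|e_t\|_{\pi_t}^2}{2H}+2\Delta\|e_t\|_{\pi_t}\le-\frac{\|e_t\|_{\pi_t}^2}{4H}+4H\Delta^2 .$$
We integrate over the epoch and use that $b(0)$ is independent of $(u_i)$. This gives
$$\mathbb E\int_0^\tau\|e_t\|_{\pi_t}^2\,\mathrm dt\le\frac{2H(1+R^2)}\eta+16H^2h\,\mathbb E\Delta^2\le CH^2h\,\mathcal E^2. \tag{B.2}$$

**The actor.** This step follows Zhang et al. (2021). Let $D(t)=\mathbb E_{\nu^*}\mathrm{KL}(\pi^*\|\pi_t)$. Then $D(0)\le\log|\mathcal A|$ and $\dot D=-\mathbb E_{\nu^*}\langle Q_t,\pi^*-\pi_t\rangle$, and $D$ is continuous across restarts. Lemma D.5 gives
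$$J^*-J(\pi_t)\le-H\dot D(t)+2H\,\mathbb E_{\nu^*}\max_a|e_t(s,a)| .$$
Over each of the first $N_*$ epochs, the expected integral of the last term is at most $2Hh\,\mathbb E(B+H)\le6H^2h\sqrt\Lambda$. For later epochs, $\Phi^\pi\ge\tilde\mu/H$ implies
$$\mathbb E_{\nu^*}\max_a|e_t|\le\sqrt{\kappa|\mathcal A|H}\,\|e_t\|_{\pi_t}.$$
By (B.2) and the Cauchy–Schwarz inequality, each of them contributes at most $CH^{5/2}\sqrt{\kappa|\mathcal A|}\,h\,\mathcal E$. Only epochs of index at most $3T/h$ meet $[0,T]$. Summing over them proves the bound.

**Approximation.** If $E_*$ is sufficient, the action value functions of $E_*$-policies lie in $C_{E_*}$. They are bounded by $H$ and, by the Bellman equation, equicontinuous. They thus form a relatively compact set. The increasing union of the $\mathcal F_R$ is a linear space. Its closure contains every neuron with $w\in E_*$, as one sees by taking $u$ to be the normalized indicator of a small ball. By Lemma D.2, this union is dense in $C_{E_*}$. Hence $\epsilon_R\to0$. ∎

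### B.4 Proof of Theorem 4.5

In an embedding, define $\|L\|_*^2=\mathbb E_{\xi\sim\nu}\max_{z,a}|L(Uz+\xi,a)|^2$. We measure distances by $|\theta-\theta'|+\|L-L'\|_*$.

**Lemma B.3 (Dimension-Free Estimates).** *On the set $\max_i|b_i|\le B_0$, the vector field (3.2) is bounded by $C$ and is $C$-Lipschitz. The map $L\mapsto J(\pi_L)$ is also $C$-Lipschitz. The sampled update direction for $\theta$ has second moment at most $Cd$, and its input-weight components along $\mathrm{range}(U)$ are bounded by $C$. The constant depends only on $B_0,M,\alpha,\eta$ and the latent MDP.*

The proof is in §C.3. In both (3.1) and (3.2), $1+\max_i|b_i|$ grows by at most a factor $e^{2\eta t}$ in time $t$. So the lemma applies once we condition on the output weights drawn at the restarts.

**Part 1.** By Theorem 4.4, choose $M,\alpha,\eta,h,T$ so that the flow has average suboptimality at most $\varepsilon/2$. The law of the flow does not depend on the embedding, and the number of restarts before time $T+1$ is bounded. We can therefore choose $\lambda$, independently of the embedding, so that the following event has probability at least $1-\varepsilon/(8H)$: at each of these restarts, all nonzero eigenvalues of $W^\top W$ exceed $\lambda$. On this event, (4.1) agrees with (3.3) along the flow.

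Couple the sampled run, marked by hats, to the flow by using the same $\tau,b,v$ and $g_i$. We claim that on this event their distance tends to zero in probability as $\iota\to0$, uniformly over embeddings. We compare the runs at equal times since the latest restart and use induction over epochs.

Within an epoch, (3.1) is the Euler scheme for (3.2) plus a martingale $m_j$ in the $\theta$ coordinates. Doob's inequality and Lemma B.3 give $\mathbb E\max_j|m_j|^2\le C\beta d=C\iota$. By Grönwall's inequality, the distance stays below $C$ times the sum of the initial distance, $\beta$ and $\max_j|m_j|$. Rounding the restart times adds $O(\beta)$.

At a restart, Lemma D.6 gives
$$\mathbb E_{g_i}|\hat w_i^{\rm new}-w_i^{\rm new}|^2\le\lambda^{-2}\|\hat W^\top\hat W-W^\top W\|_F^2 .$$
The right side tends to zero in probability, because $\|\hat W-W\|_F$ does and the law of $\|W\|_F$ is fixed. This proves the claim.

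Finally, $J(\pi_L)$ is Lipschitz and bounded by $H$, and $L_t$ is Lipschitz in time. So for small enough $\iota$, the two average suboptimalities differ by at most $\varepsilon/2$.

**Part 2.** Let $F=\mathrm{range}(U)\cap E_*^\perp$. We first show that $F^\perp$ is stable. For a latent state law $m$, an action $a$ and an $E_*$-test $f$, put
$$\mathcal I_m(a,f)=\int f(z,a,z')\,\Pi_FUz\;m(\mathrm dz)\,P(\mathrm dz'\mid z,a).$$
For an $E_*$-policy $\bar\pi$, let $m^{\bar\pi}$ be the law of $z'$ under $\mathbb E^{\bar\pi}$. Writing $\mu$ also for the latent base law, stability of $E_*$ says that
$$\frac{1-\gamma}{|\mathcal A|}\,\mathcal I_\mu(a,f)+\gamma\,\mathcal I_{m^{\bar\pi}}\big(a,\bar\pi(a\mid\cdot)f\big)=0 .$$
Letting $\bar\pi(a\mid\cdot)\to0$ uniformly shows that $\mathcal I_\mu=0$. Since every $\bar\pi$ is positive and continuous, it follows that $\mathcal I_{m^{\bar\pi}}=0$ as well.

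Now let $\pi$ be an $F^\perp$-policy. Its average $\bar\pi$ over $\xi\sim\nu$ is an $E_*$-policy. Because the noise is independent over time, $J(\pi)=J(\bar\pi)$ and
$$\Phi^\pi=(1-\gamma)\tilde\mu+\gamma\,(m^{\bar\pi}\otimes\nu)\otimes\pi .$$
For fixed $(\xi,\xi')$, an $F^\perp$-test and its product with $\pi$ are $E_*$-tests. Integrating $\mathcal I_\mu=\mathcal I_{m^{\bar\pi}}=0$ over $(\xi,\xi')$ shows that $F^\perp$ is stable.

Obtain $\theta_j^\flat$ from $\hat\theta_j$ by projecting the input weights onto $F^\perp$. Let $L_j^\flat=\beta\sum_{l<j}Q_{\theta^\flat_l}$ and
$$Y_j=\|\hat W_j\Pi_F\|_F+\|\hat L_j-L_j^\flat\|_* .$$
The drift of $W\Pi_F$ vanishes at $(\theta^\flat_j,L_j^\flat)$. By Lemma B.3, it is therefore at most $CY_j$ at the actual iterate. The second term of $Y_j$ grows by at most $C\beta Y_j$ per step. The martingale part of $\hat W\Pi_F$ has total variance $O(K\beta^2)=O(1/d)$.

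Since $\mathrm{clip}_\lambda(x)^2\le x/\lambda$, the restart (4.1) multiplies $\mathbb E\|\hat W\Pi_F\|_F^2$ by at most $M/\lambda$. A draw from $\mathcal N(0,I/d)$ sets it to at most $Mk/d$. Grönwall's inequality thus gives $\mathbb E\max_jY_j^2=O(1/d)$, conditionally on the durations and the drawn output weights. We conclude from $J(\hat\pi_j)\le J(\pi_{L_j^\flat})+CY_j$ and dominated convergence. ∎

### B.5 Proof of Theorem 4.6

**Part 1.** The model is an embedding of a fixed latent MDP of dimension $2p$. Start from the uniform distribution and follow any policy. The state at time $t$ has density
$$1+c_t\,x^I+c_t'\langle u_I,s\rangle,\qquad c_{t+1}=\tfrac12\mathbb Ea_t,\quad c'_{t+1}=\tfrac12c_t,\quad c_0=c_0'=0, \tag{B.3}$$
with respect to the uniform law. In particular, $\kappa\le2$.

Take a state-independent softmax policy with mean action $\bar a\ne0$. The first action under $\Phi^\pi$ is uniform, so $c_t'=0$ for $t\le2$ and $c_t'=\bar a/4$ afterwards. Hence $\mathbb E^\pi[s]=\gamma^3\bar a\,u_I/4$, and $u_I\in E_*$.

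The number $\langle u_I,s\rangle$ determines both $\sum_{i\in I}x_i$ and $\sum_{i\in I}y_i$, because the first sum has range $2p$ and the weighted second sum moves in steps of $2(p+1)$. It therefore determines $x^I$ and $y^I$. So $E_*$ is sufficient, and Theorem 4.5 applies.

**Part 2.** We use the Fourier argument of Blum et al. (1994). Put $\sigma=2r-1$. Relative to the uniform law on $(s,a,\sigma,s')$, the data under $\pi_0$ have density
$$D_I=(1+\sigma a\,y^I)\Big(1+\tfrac12a\,(x')^I+\tfrac12x^I\langle u_I,s'\rangle\Big).$$
The optimal policy plays $a=y^I$ and has $J^*=H$. By (B.3), it keeps the state uniform. Its data therefore have density $(1+\gamma a\,y^I)D_I=(1+\gamma\sigma)D_I$. So every query has true value $\langle\tilde g,D_I\rangle$, where $|\tilde g|\le2$ and $\tilde g$ does not depend on $I$.

In each monomial of $D_I-1$, one of the blocks $x,y,x'$ has index set $I$. Every other block has index set $I$, a singleton or the empty set. Since $p\ge2$, the monomial determines $I$. The functions $D_I-1$ are thus orthogonal. Their squared norms are at most $4$, because $0\le D_I\le4$ and $D_I$ has mean one. By Bessel's inequality, the answer $\langle\tilde g,1\rangle$ is admissible for all but at most $16/\varsigma^2$ sets $I$.

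Next, fix a policy $\pi$ and let $f(s)$ be its mean action. Let $\Pi_I$ project onto the span of the monomials $y^I$, $x^Iy^I$, $x_jy^I$ and $y^{I\setminus\{j\}}$, for $j\in I$. By (B.3),
$$J(\pi)\le H/2+H\|\Pi_If\|_2 .$$
Each monomial belongs to at most $n$ sets $I$, so $\sum_I\|\Pi_If\|_2^2\le n$. Hence $\pi$ is $H/4$-optimal for at most $16n$ sets.

Let the oracle answer $\langle\tilde g,1\rangle$ whenever this is admissible. Fix the random seed of a learner with budget $N_q$. For all but at most $16N_q/\varsigma^2$ sets, it receives the same answers and outputs the same policy. Averaging over the seed gives $\frac12\binom np\le16N_q/\varsigma^2+16n$. ∎

## C Proofs of Supporting Lemmas

### C.1 Proof of Lemma B.1

We use $q=q(E)$ short epochs to move the actor, and one more epoch to record the resulting leak in a neuron. Write
$$\ell_E(L)=\ell^{(q)}(L)+O(\|L\|_\infty^{q+1}),$$
where $\ell^{(q)}$ is a nonzero homogeneous polynomial of degree $q$.

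**Choosing a policy direction.** By Lemma D.2, the neurons with $w\in E$ span a dense subspace of $C_E$. So the symmetric multilinear map $D^q\ell_E(0)$ is nonzero on some tuple $(\phi^1,\dots,\phi^q)$ of such neurons. The polynomial $c\mapsto\ell^{(q)}(\sum_lc_l\phi^l)$ then has a nonzero coefficient of $c_1\cdots c_q$. Fix $L^\circ=\sum_lc_l\phi^l$ with $\ell^{(q)}(L^\circ)\ne0$. If $q=0$, take $L^\circ=0$.

**Choosing a probe.** A *probe* is a critic with input weights in $E$ and $b_i=0$ for $i\ge3$. It defines the $E$-test $f=\delta\phi_1'$, with $\delta$ computed under the uniform policy. We claim that these tests have dense span.

Take $b_1=0$ and let $v_2$ be independent of the action, so that
$$f=\Big(r+\frac{b_2}M\big(\gamma\phi_2(s')-\phi_2(s)\big)\Big)\phi_1'(s,a).$$
Apply Lemma D.2 to $\tanh$ and to its derivative. The closed span then contains $r\psi$ and $(\gamma g(s'_E)-g(s_E))\psi$, for all $\psi\in C_E$ and all continuous $g$. Taking $g=1$ shows that it contains $\psi$, since $\gamma<1$. It thus contains $g(s_E)\psi$, and hence $g(s_E')\psi$, since $\gamma>0$. The claim follows from the Stone–Weierstrass theorem.

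Consequently, some probe has
$$\mathbf n:=\ell^{(q)}(L^\circ)f\ne0,\qquad \mathbf n\in E^\perp .$$
By continuity, we may take $b_1\ne0$.

**The controls.** Let $t>0$ be small. First mix the rows so that rows $3,\dots,\dim E+2$ hold an orthonormal basis of $E$. Call these the *storage rows*. At the start of each of the next $q+1$ epochs:

- keep the storage rows;
- set rows 1 and 2 to prescribed linear combinations of them, and all other rows to zero;
- set $b_i=0$ and $v_i=0$ for $i\ge3$.

The coefficients and $(b_1,b_2,v_1,v_2)$ do not depend on $t$. They are chosen so that, if the storage rows had not moved, the critic would be $c_l\phi^l$ in epoch $l\le q$ and would be the probe in the last epoch. The first $q$ epochs have duration $t$, and the last has duration $t^{3/2}$.

**Estimates.** All velocities are $O(1)$. Hence the parameters stay within $O(t)$ of their intended values, $\|L\|_\infty=O(t)$, and the storage neurons have $b_i=O(t)$.

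Obtain $\theta^\flat$ by projecting the input weights onto $E$, and let $L^\flat\in C_E$ be the time integral of $Q_{\theta^\flat}$. Let $Y$ be the maximum of $|(w_i)_\perp|$ over all neurons and all times in these epochs. Then $\|L-L^\flat\|_\infty=O(tY)$. By local Lipschitz continuity,
$$(\dot w_i)_\perp=\eta\alpha^{-2}b_i\big(\ell_E(L^\flat)f_i^\flat+O(Y)\big), \tag{C.1}$$
where $f_i^\flat$ is the test $\delta\phi_i'$ evaluated at $(\theta^\flat,L^\flat)$.

We have $\|\ell_E(L^\flat)\|=O(t^q)$, and the mixings are bounded. So (C.1) gives $Y=O(t^{q+1}+tY)$, that is, $Y=O(t^{q+1})$. The storage rows gain a further factor $t$ from $b_i$, so their normal components are $O(t^{q+2})$. The same holds for row 1 at the start of the last epoch.

During the last epoch, $L^\flat=tL^\circ+O(t^{3/2})$ and $f_1^\flat=f+O(t)$. At its end, (C.1) therefore gives
$$(w_1)_\perp=\eta\alpha^{-2}b_1\,t^{q+3/2}\big(\mathbf n+o(1)\big).$$

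**The final mixing.** Subtract from row 1 the combination of storage rows that has the same projection onto $E$. Its coefficients are bounded, so the normal component changes by only $O(t^{q+2})$. Divide the result by $t^{q+3/2}$, keep the storage rows, and set the other rows to zero. As $t\to0$, the resulting pairs converge to $(W',0)$ with $\mathrm{row}(W')=E\oplus\mathbb R\mathbf n$. This limit lies in the closed set $\mathcal R_{n+q+1}$. ∎

### C.2 Proof of Lemma B.2

**Tangent fields.** Call a vector field $X$ on pairs $y=(W,L)$ *tangent* if $\operatorname{dist}(y+tX(y),\mathcal R)=o(t)$ as $t\to0$, for every $y\in\mathcal R$. An epoch with control $(\tau,b,v,I)$ maps $\mathcal R$ into itself and has the form
$$y\mapsto y+\tau X_{b,v}(y)+O(\tau^2),$$
where $X_{b,v}$ is the $(W,L)$ part of (3.2). Composing epochs with durations $c_lt$, for real $c_l$, shows that every linear combination of the $X_{b,v}$ is tangent. Pointwise limits of tangent fields are tangent, because the distance function is Lipschitz.

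The field $X_{b,v}$ is a polynomial in $b$. For $i\ne j$, its coefficient of $b_ib_j$ is therefore tangent. Take action-independent biases and put $g_i=\tanh(\cdot+v_i)$. This coefficient leaves $L$ fixed and moves only rows $i$ and $j$. Up to a constant factor, it is
$$\dot w_i=\mathbb E^{\pi_L}\Big[\big(\gamma g_j(\langle w_j,s'\rangle)-g_j(\langle w_j,s\rangle)\big)\,g_i'(\langle w_i,s\rangle)\,s\Big],$$
together with the same equation with $i$ and $j$ exchanged. It is bilinear in $(g_i,g_j)$. Moreover,
$$\frac12\int_{-R}^R\tanh(x+v)\,\mathrm dv\longrightarrow x\qquad(R\to\infty)$$
in $C^1$ on compact sets. We may thus replace both $g_i$ and $g_j$ by the identity. This shows that the field
$$\dot w_i=C_Lw_j,\qquad \dot w_j=C_Lw_i,\qquad C_L=\mathbb E^{\pi_L}\big[s(\gamma s'-s)^\top\big], \tag{C.2}$$
is tangent. By Lemma D.3, its flow preserves $\mathcal R$ in both time directions.

**The spectrum of $C_L$.** Fix $L\in C_{E_*}$. By stability, $C_L$ maps $E_*$ into itself. Let $C$ be its restriction to $E_*$.

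The measures $\Phi^{\pi_L}$ are mutually equivalent, so the span of the support of their state marginals does not depend on $L$. This span is stable, and so it contains $E_*$. Applying (2.1) to $f=\langle w,s\rangle$ gives, for every nonzero $w\in E_*$,
$$\langle w,Cw\rangle\le-\frac1{2H}\,\mathbb E^{\pi_L}\langle w,s\rangle^2<0 .$$
Thus every root of the characteristic polynomial $\mathsf p$ of $C$ has negative real part.

The polynomial $1-\mathsf p(x)\mathsf p(-x)/\mathsf p(0)^2$ is even, has no constant term, and equals $I$ at $C$. Also, $\mathsf p(x)$ and $\mathsf p(-x)$ are coprime. So some polynomial is congruent to $1$ modulo $\mathsf p(x)$ and to $-1$ modulo $\mathsf p(-x)$, and its odd part equals $I$ at $C$. Hence
$$I\in\operatorname{span}\{C,C^3,C^5,\dots\}\cap\operatorname{span}\{C^2,C^4,C^6,\dots\}. \tag{C.3}$$

**Generating all mixings.** The invertible linear maps of $E_*^M=\mathbb R^M\otimes E_*$ that carry $\{W:(W,L)\in\mathcal R\}$ onto itself form a closed group. Let $\mathfrak g$ be its Lie algebra. With $e_{ij}$ the matrix units, put $S_{ij}=e_{ij}+e_{ji}$ and $A_{ij}=e_{ij}-e_{ji}$. By (C.2), $S_{ij}\otimes C\in\mathfrak g$ for $i\ne j$. For distinct $i,j,l$,
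$$[S_{il},S_{lj}]=A_{ij},\qquad[A_{il},S_{lj}]=S_{ij}.$$
Since $M\ge3$, induction shows that $\mathfrak g$ contains $S_{ij}\otimes C^{2m+1}$ and $A_{ij}\otimes C^{2m+2}$ for all $m\ge0$. By (C.3), it contains $S_{ij}\otimes I$ and $A_{ij}\otimes I$, and hence $e_{ij}\otimes I$. The matrices $I+te_{ij}$ generate $\mathrm{SL}_M(\mathbb R)$, so the lemma holds when $\det G=1$.

Now let $G$ be invertible. Since $\operatorname{rank}W\le k_*<M$, there is a matrix $G'$ with $G'W=W$ and $\det G'=1/\det G$. Then $GW=GG'W$ and $\det(GG')=1$. Singular $G$ follow because $\mathcal R$ is closed. ∎

### C.3 Proof of Lemma B.3

Under every policy, the noise has law $\nu$ at every time. For every $u\in\mathbb R^d$,
$$\mathbb E_\nu\max_z\langle u,Uz+\xi\rangle^2\le C|u|^2. \tag{C.4}$$
Hence $\phi_i$, $\phi_i'$ and $Q_\theta$ are bounded, and they are Lipschitz in $\theta$ with respect to $\|\cdot\|_*$. This handles $\dot L$.

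Every other component of (3.2), tested against a unit vector $u$ in the case of $\dot w_i$, has the form $\mathbb E^{\pi_L}[f\,m]$. Here $f$ is bounded and $m$ is either $1$ or $\langle u,s\rangle$. Boundedness follows from (C.4).

When $(\theta,L)$ changes, (A.1) shows that $f$ changes by at most $D(\xi)+D(\xi')$, where $\|D\|_{L^2(\nu)}$ is at most $C$ times the distance. The Cauchy–Schwarz inequality bounds this contribution.

It remains to change the sampling law from $\Phi^{\pi_L}$ to $\Phi^{\pi_{L'}}$. Couple two rollouts with the same geometric length $t$ and the same noise path, keeping them equal until their actions differ. Put $D_L(\xi)=\max_{z,a}|L-L'|$. Given $t$ and the noise path, the rollouts separate with probability at most $\sum_{j\le t}D_L(\xi_j)$. The expectation therefore changes by at most
$$C\,\mathbb E\Big[\max_z|m(Uz+\xi_t)|\sum_{j\le t}D_L(\xi_j)\Big]\le CH\|L-L'\|_* .$$
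The same coupling, started from $\mathcal D_0$, applies to $J$. The claims about sampled directions follow from $\mathbb E|s|^2\le Cd$ and the boundedness of $z$. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Analytic Maps).** *The flow of an analytic vector field on a Banach space is jointly analytic in time and initial point. The zero set of a nonzero analytic function on $\mathbb R^m$ is Lebesgue null.* Both facts are classical.

**Lemma D.2 (Leshno et al., 1993).** *If $g:\mathbb R\to\mathbb R$ is continuous and not a polynomial, the functions $g(\langle w,\cdot\rangle+c)$ have dense span in $C(\mathcal X)$ for every compact $\mathcal X\subset\mathbb R^m$.* We apply this to the input formed by $s_E$ and the indicator vector of $a$.

**Lemma D.3 (Brezis, 1970).** *Let $\mathcal R$ be a closed subset of a Banach space and let $X$ be a locally Lipschitz vector field. If $\operatorname{dist}(y+tX(y),\mathcal R)=o(t)$ as $t\downarrow0$ for every $y\in\mathcal R$, then forward trajectories starting in $\mathcal R$ remain in it.*

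**Lemma D.4 (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).** *Let $\sigma_i$ be independent uniform signs. Independent square-integrable random vectors $X_i$ in a separable Banach space satisfy*
$$\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|^2\le4\,\mathbb E\Big\|\sum_i\sigma_iX_i\Big\|^2 .$$
*For a bounded set $\mathcal T\subset\mathbb R^M$ and $1$-Lipschitz functions $g_i$ with $g_i(0)=0$,*
$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_ig_i(t_i)\Big|^2\le4\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_it_i\Big|^2 .$$

**Lemma D.5 (Kakade and Langford, 2002).** *Every policy $\pi$ satisfies $J^*-J(\pi)=H\,\mathbb E_{s\sim\nu^*}\langle Q^\pi(s,\cdot),\pi^*(\cdot\mid s)-\pi(\cdot\mid s)\rangle$.*

**Lemma D.6.** *For symmetric matrices $A,B$ and a Lipschitz function $g$, we have $\|g(A)-g(B)\|_F\le\mathrm{Lip}(g)\|A-B\|_F$.*

*Proof.* For orthonormal eigenpairs $(\lambda_i,x_i)$ of $A$ and $(\lambda'_j,y_j)$ of $B$, the squared left side equals $\sum_{i,j}(g(\lambda_i)-g(\lambda'_j))^2\langle x_i,y_j\rangle^2$. Compare this with the same formula for $g(x)=x$. ∎

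## E Conclusions and Limitations

The subspace learned by neural AC is determined by the MDP and its sampling distribution. It does not depend on the network scale, the timescale ratio, or the choice among the restart rules of §3. It governs what AC can achieve with linearly many samples, and it can contain directions that only a moving actor reveals.

Several limitations remain. Theorem 4.2 needs random restarts, however small, and we do not know whether the unperturbed flow always spans $E_*$. The optimality results use Gaussian restarts and a large $\alpha$, so the features move little within a single epoch. The number $N$ of head resets and the constant multiplying $d$ are independent of the ambient dimension but are not explicit. We do not determine the outcome when $E_*$ carries an optimal policy without being sufficient. Finally, the converse in Theorem 4.5 concerns fixed hyperparameters, and the lower bound in Theorem 4.6 concerns statistical queries on single transitions, not on whole trajectories.
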